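\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{exmp}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\step}[1]{\par\smallskip\noindent\textbullet\ \emph{#1.}}
\newcommand{\V}{V^{\star}}
\newcommand{\X}{\mathcal{X}^{\star}}
\newcommand{\Y}{\mathcal{Y}^{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Learning Exact Equilibria of Zero-Sum Games\\ with Payoff Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many entries of an unknown $n\times n$ zero-sum game must be read to find all of its Nash equilibria, when each player uses at most $k$ actions across these equilibria. The best previous bounds are $\tilde O(nk^5)$ and $\Omega(nk)$. We show that the answer is $\tilde\Theta(n\min\{n,k^2\})$. We propose an algorithm in which each player is optimistic about the part of the matrix she has not read, selects a sparse maximin strategy of her own optimistic game, and explores where this strategy falls furthest below its promised value. The algorithm never errs, does not know $k$, and makes $O(nk^2\log^2 n)$ queries in expectation. We prove a lower bound of $\Omega(n\min\{n,k^2\})$, which holds even if the equilibrium is unique and only the value is requested. We also show that no deterministic algorithm can match our bound.
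\end{abstract}

\section{Introduction}
Zero-sum games model interactions between two agents with opposite interests \cite{vn}. In many applications the payoff matrix is not given in advance, and each entry has to be obtained from a simulation or an experiment. The relevant cost is then the number of \emph{payoff queries} \cite{fggs}. In the worst case, an exact equilibrium of an $n\times n$ game requires $\Omega(n^2)$ queries \cite{fs}.

However, equilibria often use only a few of the available actions. If they involve $k$ rows and $k$ columns, then the $O(nk)$ entries in these rows and columns suffice to \emph{verify} them. Maiti, Boczar, Jamieson and Ratliff \cite{maiti} showed that $\tilde O(nk^5)$ queries suffice to \emph{find} them and that $\Omega(nk)$ are necessary. This leaves open the dependence on $k$, and in particular whether finding is harder than verifying.

We settle this problem up to logarithmic factors. The dependence on $k$ is quadratic.

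\subsection{Related work}
\textbf{Exact equilibria from queries.} The case $k=1$ is the search for a strict saddle point. It can be solved with $O(n)$ queries by a deterministic algorithm \cite{bienstock}, and in $O(n)$ time by a randomized one \cite{dallant}. For general $k$, the bounds of \cite{maiti} are the best that we know of. Their lower bound uses games with many equilibria, in which one player has a single equilibrium action, and it concerns the task of finding all of them.

\textbf{Approximate equilibria.} With bounded payoffs, an $\eps$-equilibrium can be found from $\tilde O(n/\eps^2)$ entries \cite{gk}, or from $\tilde O(\eps^{-2/3})$ matrix--vector products \cite{kos}. These results do not identify an exact equilibrium, since an action outside the support may be worse by an arbitrarily small amount.

\textbf{Optimism in games.} Our algorithm shares its two-sided optimism with the analysis of matching games by Athanasopoulos and Dimitrakakis \cite{ad}, which builds on \cite{olo,jagadeesan}. There, the two sides of each zero-sum game keep separate upper estimates of their payoffs, and each plays a maximin strategy of its own estimate. The optimistic value is at least the true value, so a subsidy equal to the overestimate on the strategies played covers the distance from equilibrium. They sum these subsidies to bound regret. We use a similar quantity to decide where to look. A player who is infinitely optimistic about unread columns needs no subsidy against the columns she has read, and she cannot exceed her promised value against an equilibrium opponent. The columns against which she needs the largest subsidy therefore point to the opponent's support.

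\begin{exmp}
The game
\[
A=\begin{bmatrix}2&0&3\\0&2&3\\3&-3&0\end{bmatrix}
\]
has value $1$, and both players mix their first two actions uniformly. A row player who has read only the first column chooses the third row, which promises $3$. On reading that row, she finds that she would need subsidies $(0,6,3)$ against the three columns. Her row is not an equilibrium action, but the largest subsidy identifies the missing equilibrium column.
\end{exmp}

\textbf{Other techniques.} Growing a restricted game by good responses is the principle of oracle methods \cite{mcmahan}. Our weight doubling follows Clarkson \cite{clarkson}, our sampling argument is that of $\eps$-nets \cite{hw}, and sampling in proportion to weight increments is familiar from online set cover \cite{aaabn}. Our lower bound borrows from pointer functions \cite{gpw} and cheat sheets \cite{abk,akk} the idea that the correct candidate points to refutations of the other candidates. We hide these pointers by linear secret sharing \cite{shamir}.

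\subsection{Contributions}
Let $k_1$ and $k_2$ be the numbers of rows and columns that are used in some equilibrium, and let $k=\max\{k_1,k_2\}$.

\paragraph{1) Algorithm:} We give an optimistic procedure that each player runs separately. Its strategies are sparse, so their performance on a small sample of columns carries over to most other columns. A tie-breaking rule handles degenerate games.

\paragraph{2) Upper bound:} We find all equilibria, without error and without knowing $k$, using $O(nk^2\log^2n)$ queries in expectation. A variant uses $O(nk_1k_2\log^3n)$ queries. The bounds do not depend on any gap or on the magnitude of the payoffs.

\paragraph{3) Lower bound:} We prove that $\Omega(n\min\{n,k^2\})$ queries are necessary. For $k\le\sqrt n$, finding an equilibrium is thus harder than verifying it by a factor $\tilde\Theta(k)$.

\paragraph{4) Role of randomization:} We prove that deterministic algorithms need $\Omega(n^{2-4/k}/k^2)$ queries, in contrast with the linear bound for $k=1$.

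\paragraph{Paper structure.} Section~\ref{sec:prelim} recalls the facts we need about zero-sum games, and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:algo} gives the algorithm, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\section{Preliminaries and Notation}\label{sec:prelim}
\textbf{Notation.} We assume $n\ge2$, and write $[n]=\{1,\dots,n\}$ and $H=\lceil\log_2n\rceil$. The probability simplex on $[n]$ is $\Delta_n$, and $\Delta_n^s$ consists of its vectors with at most $s$ nonzero coordinates. The $j$-th column of $A$ is $A_j$. A \emph{line} is a row or a column. For weights $\lambda$ we let $\lambda(S)=\sum_{j\in S}\lambda_j$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

\subsection{Two-player zero-sum games}
A game is a matrix $A\in\mathbb R^{n\times n}$. The row player chooses $x\in\Delta_n$ to maximize $x^TAy$, and the column player chooses $y\in\Delta_n$ to minimize it. By the minimax theorem \cite{vn}, the game has a value $\V$ and its Nash equilibria form the set $\X\times\Y$, where
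\[
\X=\{x\in\Delta_n: x^TA_j\ge \V\ \ \forall j\},\qquad
\Y=\{y\in\Delta_n: (Ay)_i\le \V\ \ \forall i\}.
\]
The column player of $A$ is the row player of $-A^T$.

\subsection{Equilibrium supports}
Let $P=\bigcup_{x\in\X}\supp x$ and $Q=\bigcup_{y\in\Y}\supp y$, so that $k_1=|P|$ and $k_2=|Q|$. By strict complementarity \cite{gt}, there is an equilibrium $(x^\star,y^\star)$ with
\begin{equation}\label{eq:strict}
\supp x^\star=P,\quad \supp y^\star=Q,\quad x^{\star T}A_j>\V\ \ \forall j\notin Q,\quad (Ay^\star)_i<\V\ \ \forall i\notin P.
\end{equation}
The remaining payoffs $x^{\star T}A_j$ and $(Ay^\star)_i$ equal $\V$. We fix such a pair throughout.

\section{Problem Setting}\label{sec:setting}
\subsection{Learning Problem}
The matrix $A$ is fixed in advance, and the learner knows only $n$. At each step:
\begin{enumerate}
\item The learner selects a cell $(i,j)$, using the earlier answers and private randomness.
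\item The learner observes $A(i,j)$ without noise.
\item The learner either continues, or stops and describes $\X$ and $\Y$ by linear constraints.
\end{enumerate}
The cost is the number of distinct cells queried. Computation is not charged.

\subsection{Equilibrium certificates}
The following condition tells the learner when to stop.

\begin{definition}[Certificate]\label{def:cert}
A set of rows $R$ and a set of columns $C$ form a \emph{certificate} if there are $x,y\in\Delta_n$ and $v\in\mathbb R$ such that:
\begin{enumerate}
\item $\supp x\subseteq R$ and $\supp y\subseteq C$;
\item $x^TA_j\ge v$ for all $j$, with strict inequality for $j\notin C$;
\item $(Ay)_i\le v$ for all $i$, with strict inequality for $i\notin R$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:cert}
Certificates have the following properties:
\begin{enumerate}
\item Whether $(R,C)$ is a certificate depends only on the entries in the rows $R$ and the columns $C$.
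\item If $(R,C)$ is a certificate, these entries determine $\V$, $\X$ and $\Y$.
\item If $P\subseteq R$ and $Q\subseteq C$, then $(R,C)$ is a certificate.
\end{enumerate}
\end{proposition}

\paragraph{Challenges:} Small supports are not inherited by submatrices. A maximin strategy against a sample of columns may use as many rows as there are columns in the sample, and may then perform badly on many of the other columns. Moreover, the learner has to find the columns of $Q$ even when her strategy earns exactly its promised value against all of them.

\subsection{Optimistic strategies}
Suppose the row player has read the columns in $C$ and estimates every other column by $+\infty$. The value that a strategy $x$ promises in this optimistic game is $\bar V_C(x)=\min_{j\in C}x^TA_j$.

\begin{definition}[Optimistic strategy]\label{def:opt}
A strategy $x\in\Delta_n^s$ is \emph{$(C,s)$-optimistic} if it maximizes $\bar V_C$ over $\Delta_n^s$ and, among the maximizers, has the fewest columns $j\in C$ with $x^TA_j=\bar V_C(x)$. For $C=\emptyset$, every $x\in\Delta_n^s$ is optimistic.
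\end{definition}

Such a strategy exists by compactness and can be chosen from the columns in $C$ alone. The subsidy that it needs against column $j$ is $\bar V_C(x)-x^TA_j$. The next proposition says that some missing equilibrium column needs a strictly larger subsidy than every non-equilibrium column read so far.

\begin{proposition}\label{prop:opt}
Let $s\ge k_1$ and $Q\not\subseteq C$, let $x$ be $(C,s)$-optimistic, and let $\theta=\min_{j\in Q\setminus C}x^TA_j$. Then $x^TA_j>\theta$ for every $j\in C\setminus Q$.
\end{proposition}

\section{Optimistic Algorithm}\label{sec:algo}
\begin{algorithm}[h]
\caption{\textsc{Optimist}$(A,s)$: the row player's search for $Q$}\label{alg}
\begin{algorithmic}[1]
\State $C\gets\emptyset$; \quad $L\gets(2s+4)\ln(n+1)$; \quad $\lambda_j\gets2^{-H}$ for all $j\in[n]$
\While{$C\ne[n]$} \Comment{one \emph{round}}
\State choose a $(C,s)$-optimistic strategy $x$ and read the rows in $\supp x$
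\State sort the columns $j\notin C$ by increasing $x^TA_j$, breaking ties by index
\State $F\gets$ the shortest prefix with $\lambda(F)>L+1$, or the whole list if there is none
\For{$j\in F$}
\State independently with probability $\lambda_j$, read column $j$ and add it to $C$
\State $\lambda_j\gets2\lambda_j$
\EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

In each round of Algorithm~\ref{alg}, the player evaluates her optimistic strategy against all columns, which costs at most $s$ rows. She then \emph{flags} the set $F$ of columns that need the largest subsidies. A flagged column is read with a probability that doubles each time, so it enters $C$ after at most $H+1$ flags. In particular, $\lambda_j\le1$ for all $j\notin C$.

The complete learner lets both players search. It stops once the completely read rows and columns form a certificate, so its output is always correct. Since the right sparsity is unknown, we use one of two schedules. Every copy of \textsc{Optimist} has its own set $C$, weights and random bits.

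\textbf{Doubling schedule.} For $s=1,2,4,\dots$, run $s(H+1)$ rounds of both \textsc{Optimist}$(A,s)$ and \textsc{Optimist}$(-A^T,s)$. On reaching $s\ge n$, read the whole matrix instead.

\textbf{Parallel schedule.} Start \textsc{Optimist}$(A,s)$ and \textsc{Optimist}$(-A^T,s)$ for every $s\in\{1,2,4,\dots,2^H\}$, and let these $2(H+1)$ copies request one line each in turn.

\section{Results}\label{sec:results}
Our first theorem bounds the cost of the optimistic learner.

\begin{theorem}\label{thm:upper}
For every $A\in\mathbb R^{n\times n}$, the learner of Section~\ref{sec:algo} returns $\X\times\Y$. Its expected number of queries is
\[
O(nk^2\log^2n)\ \text{ with the doubling schedule,}\qquad O(nk_1k_2\log^3n)\ \text{ with the parallel schedule.}
\]
\end{theorem}

By Markov's inequality, interleaving $\lceil\log_2(1/\delta)\rceil$ independent learners gives the same bounds with probability $1-\delta$, at the price of a factor $O(\log(2/\delta))$. The second bound is $\tilde O(nk)$ when $\min\{k_1,k_2\}=1$, which matches the lower bound of \cite{maiti} for such games.

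\subsection{Lower bounds}
The quadratic dependence on $k$ cannot be improved.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all $k\ge400$ and $n\ge10^6$. Suppose a randomized algorithm outputs $\V$ with probability at least $2/3$ on every $n\times n$ game that has a unique equilibrium, with supports of size at most $k$. Then on some such game it makes at least
\[
c\,n\min\{n,k^2\}
\]
queries in expectation. The same holds if it outputs the equilibrium strategy of either player instead of $\V$.
\end{theorem}

Since $n^2$ queries always suffice, the query complexity is $\tilde\Theta(n\min\{n,k^2\})$; for $k<400$ the lower bound follows from \cite{maiti}. In particular, supports of size $\sqrt n$ already force the learner to read a constant fraction of the matrix.

The hard games have $\Theta(k)$ candidate rows, each with $\Theta(k)$ test columns. A test is passed if it contains a hidden nonzero entry, which takes $\Omega(n)$ queries to find. One candidate passes all its tests, and every other candidate fails exactly one. The difficulty is to keep the supports small. The row player's equilibrium strategy must single out the failed tests among $\Theta(k^2)$ columns, without giving the learner a shortcut to them. We secret-share their positions among the hidden entries of the winner, and add $O(k)$ actions to the support that reconstruct the secret.

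Finally, randomization is necessary.

\begin{theorem}\label{thm:det}
Let $2\le k\le n$. A deterministic algorithm that finds the value, or the equilibrium, of every $n\times n$ game with a unique equilibrium and supports of size $k$ makes at least $n^{2-4/k}/(2500k^2)$ queries on some such game.
\end{theorem}

For $k=\lceil\log_2n\rceil$, deterministic algorithms thus need $\Omega(n^2/\log^2n)$ queries, while ours makes $O(n\log^4n)$.

\section{Conclusion and Future Work}\label{sec:conclusion}
We determined, up to a factor $O(\log^2n)$, the number of payoff queries needed to solve a zero-sum game exactly in terms of $n$ and $k$. The upper bound turns optimism into a rule for locating equilibrium actions, and the lower bound shows that its quadratic cost is unavoidable.

Several questions remain. The first is \textbf{computational efficiency}. We can find an optimistic strategy by enumerating supports, which takes time exponential in $k$, and we do not know whether our query bound can be attained in polynomial time. The second is the complexity for \textbf{unbalanced supports}, since we have not shown that $\tilde O(nk_1k_2)$ is tight when $1\ll k_1\ll k_2$. It would also be of interest to remove the remaining \textbf{logarithmic factors}.

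\appendix
\section*{Appendix Outline}
\begin{itemize}
\item \textbf{Appendix~\ref{app:props}:} Proofs of Propositions~\ref{prop:cert} and~\ref{prop:opt}.
\item \textbf{Appendix~\ref{app:upper}:} Proof of the upper bound, Theorem~\ref{thm:upper}.
\item \textbf{Appendix~\ref{app:lower}:} Proof of the randomized lower bound, Theorem~\ref{thm:lower}.
\item \textbf{Appendix~\ref{app:det}:} Proof of the deterministic lower bound, Theorem~\ref{thm:det}.
\end{itemize}

\section{Proofs of Propositions~\ref{prop:cert} and~\ref{prop:opt}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:cert}]
If $\supp x\subseteq R$ and $\supp y\subseteq C$, then $x^TA$ and $Ay$ involve only the rows $R$ and the columns $C$. This gives the first statement.

If $(x,y,v)$ satisfies Definition~\ref{def:cert}, then $(x,y)$ is an equilibrium and $v=\V$. Every $x'\in\X$ has $x'^TAy\ge v$, which forces $\supp x'\subseteq R$. Hence
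\[
\X=\{x'\in\Delta_n:\supp x'\subseteq R,\ x'^TA_j\ge v\ \ \forall j\},
\]
a description that involves only the rows $R$. The argument for $\Y$ is symmetric, which gives the second statement.

The third statement follows from \eqref{eq:strict} by taking $(x,y,v)=(x^\star,y^\star,\V)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
There is nothing to prove if $C=\emptyset$. Otherwise let $v=\bar V_C(x)$. Since $x^\star\in\Delta_n^s$, optimism gives
\begin{equation}\label{eq:optimism}
v\ \ge\ \bar V_C(x^\star)\ \ge\ \V.
\end{equation}

\step{Case 1: $\theta<v$} Every $j\in C$ has $x^TA_j\ge v>\theta$.

\step{Case 2: $\theta\ge v$} Now $x^TA_j\ge v\ge\V$ for every $j\in Q$, whether or not $j\in C$. On the other hand, $x^TAy^\star\le\V$ and $\supp y^\star=Q$. Therefore $x^TA_j=\V$ for all $j\in Q$, and $\theta=v=\V$.

By \eqref{eq:optimism}, $x^\star$ also maximizes $\bar V_C$. By \eqref{eq:strict}, it attains its minimum over $C$ exactly on $C\cap Q$. The strategy $x$ attains its minimum on all of $C\cap Q$, so by the tie-breaking rule of Definition~\ref{def:opt} it attains it nowhere else. Thus $x^TA_j>v=\theta$ for $j\in C\setminus Q$.
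\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Per-round progress}
We analyze one copy of \textsc{Optimist}$(A,s)$. For $x\in\Delta_n^s$ and $\theta\in\mathbb R$, let
\[
S(x,\theta)=\{j\notin Q: x^TA_j\le\theta\},
\]
and let $\mathcal S$ be the family of these sets. It depends only on $A$ and $s$.

\begin{lemma}\label{lem:net}
With probability at least $1-(n+1)^{-3}$, the following event $\mathcal E$ holds: at the start of every round, every $S\in\mathcal S$ with $S\cap C=\emptyset$ satisfies $\lambda(S)\le L+1$.
\end{lemma}
\begin{proof}
\step{Size of the family} Fix a set $I$ of $\min\{s,n\}$ rows containing $\supp x$. There are at most $n^s$ choices. The condition $x^TA_j\le\theta$ says that the point $((A(i,j))_{i\in I},-1)$ lies in a closed halfspace through the origin. These halfspaces have VC dimension at most $s+1$, so by Sauer's lemma \cite{sauer} they cut out at most $(n+1)^{s+1}$ subsets of $n$ points. Hence $|\mathcal S|\le(n+1)^{2s+1}$.

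\step{A single set} Fix $S\in\mathcal S$. Let $C^t$ and $\lambda^t$ be the state after $t$ rounds, kept constant after termination, and let
\[
W_t=\mathbf 1\{S\cap C^t=\emptyset\}\exp\big(\lambda^t(S)-\lambda^0(S)\big).
\]
The set $F$ flagged in round $t+1$ is determined by the earlier rounds. In that round the weight of $S$ grows by $\lambda^t(S\cap F)$, and no column of $S$ is added to $C$ with probability
\[
\prod_{j\in S\cap F}(1-\lambda_j^t)\le\exp\big(-\lambda^t(S\cap F)\big).
\]
So $W_t$ is a nonnegative supermartingale with $W_0=1$, and the maximal inequality gives $\Pr(\exists t: W_t\ge e^L)\le e^{-L}$. Since $\lambda^0(S)\le n2^{-H}\le1$, the set $S$ can violate $\mathcal E$ only if $W_t\ge e^L$ for some $t$.

A union bound gives $\Pr(\neg\mathcal E)\le(n+1)^{2s+1}e^{-L}=(n+1)^{-3}$.
\end{proof}

\begin{lemma}\label{lem:progress}
Each round requests $O(s\log n)$ lines in expectation. If $s\ge k_1$ and $\mathcal E$ holds, then $Q\subseteq C$ after at most $k_2(H+1)$ rounds.
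\end{lemma}
\begin{proof}
A round requests at most $s$ rows. Given the past, it requests $\lambda(F)$ columns in expectation, and $\lambda(F)\le L+2$ because each column outside $C$ has weight at most $1$.

Now suppose that $Q\not\subseteq C$ at the start of a round. Let $j^\star$ be the first column of $Q$ in the sorted list and let $\theta=x^TA_{j^\star}$. By Proposition~\ref{prop:opt}, $S(x,\theta)\cap C=\emptyset$, so $\lambda(S(x,\theta))\le L+1$ under $\mathcal E$. All columns that precede $j^\star$ in the list belong to $S(x,\theta)$. Their weight is therefore at most $L+1$, and so $j^\star\in F$.

Thus each such round flags a column of $Q\setminus C$. Each of the $k_2$ columns of $Q$ is flagged at most $H+1$ times.
\end{proof}

\subsection{Main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both schedules eventually read the whole matrix unless they stop earlier, and the output is correct by Proposition~\ref{prop:cert}. The cost never exceeds $n^2$. Applied to $-A^T$, Lemma~\ref{lem:progress} shows that a copy with $s\ge k_2$ reads all rows of $P$ within $k_1(H+1)$ rounds, provided its event $\mathcal E$ holds.

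\step{Doubling schedule} Let $s^\star$ be the power of two with $k\le s^\star<2k$. The expected number of lines requested in the phases $s\le s^\star$ is at most
\[
\sum_{s=1,2,4,\dots,s^\star}2s(H+1)\cdot O(s\log n)=O(k^2\log^2n).
\]
This also covers reading the whole matrix when $s^\star\ge n$, which takes $n<2k$ lines. After phase $s^\star$, all lines of $P$ and $Q$ have been read, except with probability $2(n+1)^{-3}$. The learner then stops by Proposition~\ref{prop:cert}. The expected cost is at most $n\cdot O(k^2\log^2n)+2n^2(n+1)^{-3}$.

\step{Parallel schedule} Consider the row player's copy with $k_1\le s<2k_1$ during its first $k_2(H+1)$ rounds, and the column player's copy with $k_2\le s<2k_2$ during its first $k_1(H+1)$ rounds. Let $N_1$ and $N_2$ be the numbers of lines they request. Then $\mathbb E[N_1+N_2]=O(k_1k_2\log^2n)$. If both of their events $\mathcal E$ hold, the learner stops after at most $2(H+1)(N_1+N_2)$ line requests. The failure event again contributes $O(1)$ to the expected cost.
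\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We describe the hard games as linear programs, using the following standard correspondence.

\begin{lemma}\label{lem:lp}
Let $B\in\mathbb R^{n\times n}$ and let $c\in\mathbb R^n$ be positive. Let $\xi,\psi\ge0$ have nonempty supports $P$ and $Q$, and suppose that:
\begin{enumerate}[label=(\alph*)]
\item $\xi^TB_j\ge1$ for all $j$, with equality exactly for $j\in Q$;
\item the submatrix $B_{PQ}$ is square and nonsingular;
\item $(B\psi)_i\le c_i$ for all $i$, with equality exactly for $i\in P$.
\end{enumerate}
Then the game $A(i,j)=B(i,j)/c_i$ has a unique equilibrium. Its supports are $P$ and $Q$, and its value is $1/(c^T\xi)$.
\end{lemma}
\begin{proof}
Let $Z=\xi^TB\psi$. By (a) and (c), $Z=\sum_j\psi_j=c^T\xi$. So $x_i=c_i\xi_i/Z$ and $y_j=\psi_j/Z$ are strategies. They satisfy $x^TA_j\ge1/Z\ge(Ay)_i$, with equality exactly for $j\in Q$ and $i\in P$, respectively. They therefore form an equilibrium of value $1/Z$. Any optimal $x'$ is supported on $P$ and satisfies $x'^TA_j=1/Z$ for all $j\in Q$, so $x'=x$ by (b). The same argument applies to $y$.
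\end{proof}

\subsection{The hard games}
Let $\mu=\min\{k/2,\sqrt{n/20}\}\ge200$. By Bertrand's postulate there is a prime $p\in[\mu/2,\mu]$. Let $K=\lfloor p/10\rfloor\ge10$, and let $N$ be the largest multiple of $p$ with $N\le n-p^2$. Then $N\ge n/2\ge10p^2$. We identify $\mathbb Z_p$ with $\{0,\dots,p-1\}$. A \emph{test} is a pair $(a,u)\in[K]\times\mathbb Z_p$, and $a$ is its \emph{group}.

\paragraph{Hidden data.} The data $\omega=(\rho,g,o)$ consist of a \emph{location} $\rho(a,u)\in[N]$ and a \emph{share} $g(a,u)\in[p]$ for every test, together with a vector $o\in\mathbb Z_p^K$. For every $w\in\{0\}\cup[K]$ we define a game $A^{\omega,w}$. In this game the tests $(a,o_a)$ with $a\ne w$ are called \emph{empty}. Thus for $w=0$ every group has an empty test, while for $w\in[K]$ the \emph{winner} $w$ has none.

We call $(\omega,w)$, with $w\in[K]$, \emph{valid} if:
\begin{enumerate}[label=(V\arabic*)]
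\item the $p$ locations $\rho(w,u)$ are distinct;
\item they take at least $2K$ different values modulo $p$;
\item $o_a\equiv\sum_{u}g(w,u)\,\rho(w,u)^{a-1}\pmod p$ for all $a\in[K]$.
\end{enumerate}

\paragraph{Variables.} Each row $i$ corresponds to a variable with a cost $c_i$, and each column $j$ corresponds to a linear form $\varphi_j$ in these variables. A small $\eps>0$, depending only on $p$ and $N$, is fixed in Lemma~\ref{lem:equil}. We start with:
\begin{itemize}
\item \emph{leaders} $\ell_a$ for $a\in[K]$, of cost $2Kp^2+a/K$, whose sum we denote by $\Lambda$;
\item \emph{helpers} $h_r$ for $r\in[N]$, of cost $1$;
\item \emph{reserves} $d_a$ for $a\in[K]$, of cost $2p^2$.
\end{itemize}

\paragraph{Dividers.} A \emph{divider} has an input, which is a linear form $z$, and two integer parameters $D$ and $M$. It has $2M$ new variables $e_0,\dots,e_{2M-1}$, associated with the strictly increasing knots
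\[
\kappa_{2q}=Dq+\tfrac23,\qquad \kappa_{2q+1}=Dq+D+\tfrac13\qquad(0\le q<M),
\]
and it contributes the two forms
\[
\varphi^+=\sum_i\kappa_ie_i-z-\Lambda,\qquad \varphi^-=\Lambda-\sum_ie_i.
\]
We write $E_q=e_{2q}+e_{2q+1}$. Suppose that $\Lambda=1$ and $z$ is an integer in $[0,DM)$, and let $q=\lfloor z/D\rfloor$. Then $\kappa_{2q}<z+1<\kappa_{2q+1}$. Hence there are positive values of $e_{2q}$ and $e_{2q+1}$ that give $\varphi^+=\varphi^-=0$ when the other $e_i$ are zero. We call this the \emph{canonical setting}. In it, $E_q=1$ and all other $E_{q'}$ vanish.

Each group $a$ has three dividers, with stages $t=1,2,3$. We denote their sums $E_q$ by $E^t_{a,q}$. A variable of stage $t$ with knot $\kappa$ has cost $\eps^t\kappa^2$. The inputs and parameters are
\begin{align*}
z^1_a&=\textstyle\sum_{r\in[N]}(r^{a-1}\bmod p)\,h_r, &(D,M)&=(p^2,p),\\
z^2_a&=\textstyle z^1_a-p^2\sum_q qE^1_{a,q}, &(D,M)&=(p,p),\\
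z^3_a&=\textstyle z^2_a-p\sum_q qE^2_{a,q}+p\,\ell_a, &(D,M)&=(1,2p).
\end{align*}

\paragraph{Tests.} Each test $(a,u)$ contributes the form
\[
\varphi_{a,u}=\mathbf 1\{(a,u)\text{ is not empty}\}\,\frac{h_{\rho(a,u)}}{g(a,u)}+d_a-\ell_a-\eps^4E^3_{a,u}.
\]
We also include the zero form $\varphi_0=0$.

\paragraph{The matrix.} So far there are $N+2K+8Kp\le N+p^2\le n$ variables and $1+6K+Kp\le n$ forms. We pad to size $n$ with unused variables of cost $1$ and with copies of the form $\Lambda$. Let $B(i,j)$ be the coefficient of variable $i$ in $\varphi_j+\Lambda$, and let $A^{\omega,w}(i,j)=B(i,j)/c_i$.

Only the entries in helper rows and test columns depend on $(\omega,w)$. The entry of $h_r$ in test $(a,u)$ is $1/g(a,u)$ if $r=\rho(a,u)$ and the test is not empty, and it is $0$ otherwise.

\subsection{Equilibrium of the hard games}
\begin{lemma}\label{lem:equil}
If $\eps$ is small enough, then for every valid $(\omega,w)$ the game $A^{\omega,w}$ has a unique equilibrium, with supports of size $p+7K\le k$. Each of the value, the row strategy and the column strategy determines $w$.
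\end{lemma}
\begin{proof}
We verify the conditions of Lemma~\ref{lem:lp}. There are finitely many valid pairs, so the constants in the $O(\cdot)$ terms below can be taken to depend only on $p$ and $N$.

\step{Condition (a)} Define $\xi$ as follows. Set $\ell_w=1$, set $h_{\rho(w,u)}=g(w,u)$ for all $u$, which is possible by (V1), and set $d_a=\eps^4$ for $a\ne w$. Put the dividers in their canonical settings, stage by stage, and set all remaining variables to zero.

The canonical settings exist. Indeed, $z^1_a$ is an integer in $[0,p^3)$, and $z^2_a=z^1_a\bmod p^2$. By (V3), $z^1_a\equiv o_a\pmod p$, so $z^3_a=o_a+p\mathbf 1\{a=w\}$. For $u\in\mathbb Z_p$ it follows that $E^3_{a,u}$ equals $1$ if $(a,u)$ is empty, and $0$ otherwise.

Since $\Lambda=1$, we have $\xi^TB_j=\varphi_j(\xi)+1$. The form $\varphi_0$ and the divider forms vanish. A test of the winner has value $1+0-1-0=0$, and an empty test has value $\eps^4-\eps^4=0$. Every other test has value at least $\eps^4$, and the padding forms have value $1$.

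Let $Q$ be the set of vanishing forms and let $P=\supp\xi$. Both have $1+p+6K+(K-1)=p+7K$ elements, and $p+7K\le2p\le k$.

\step{Condition (b)} Column $0$ of $B$ represents $\Lambda$. Subtracting it from the other columns of $B_{PQ}$ leaves the forms $\varphi_j$. Pair the variables of $P$ with these columns in the following order:
\begin{enumerate}
\item $\ell_w$ with $\Lambda$;
\item each $h_{\rho(w,u)}$ with $\varphi_{w,u}$;
\item the two positive variables of each divider with its two forms, by increasing stage;
\item each $d_a$, $a\ne w$, with $\varphi_{a,o_a}$.
\end{enumerate}
No column involves a variable of $P$ from a later block. For $\varphi_{w,u}$ this holds because $d_w$ and the variables in $E^3_{w,u}$ are not in $P$. The diagonal blocks are the nonzero scalars $1$ and $1/g(w,u)$, and matrices $\left[\begin{smallmatrix}\kappa&-1\\ \kappa'&-1\end{smallmatrix}\right]$ with $\kappa\ne\kappa'$. So $B_{PQ}$ is nonsingular.

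\step{Condition (c): the multipliers} Call $(B\psi)_i$ the \emph{load} of variable $i$. By (b), there is a unique $\psi$ that vanishes outside $Q$ and for which load equals cost on $P$. We compute it by back substitution and check that it is positive on $Q$. The term $\Lambda$ contributes only to the loads of leaders.

For $a\ne w$, the equation of $d_a$ gives $\psi_{a,o_a}=2p^2$.

Next take a divider of stage $t$, for $t=3,2,1$ in turn. Let $\alpha$ and $\beta$ be the multipliers of its forms $\varphi^+$ and $\varphi^-$, and let $\kappa<\kappa'$ be the knots of its positive variables. Elsewhere in $Q$, these two variables occur only in dividers of later stages, whose multipliers are $O(\eps^{t+1})$, and in empty tests, with coefficient $-\eps^4$. Their equations are thus
\[
\kappa\alpha-\beta=\eps^t\kappa^2+O(\eps^{t+1}),\qquad \kappa'\alpha-\beta=\eps^t\kappa'^2+O(\eps^{t+1}),
\]
which give
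\begin{equation}\label{eq:ab}
\alpha=\eps^t\big(\kappa+\kappa'+O(\eps)\big)>0,\qquad \beta=\eps^t\big(\kappa\kappa'+O(\eps)\big)>0.
\end{equation}

By (V1), the only test in $Q$ that contains $h_{\rho(w,u)}$ is $(w,u)$. Its equation gives $\psi_{w,u}=g(w,u)+O(\eps)>0$.

Finally, let $\Gamma=\sum_ug(w,u)\le p^2$. We have $\sum_j\psi_j=\psi_0+\Gamma+2p^2(K-1)+O(\eps)$, and the load of $\ell_w$ is $\sum_j\psi_j-\Gamma+O(\eps)$. Equating it with the cost of $\ell_w$ gives $\psi_0=2p^2+w/K+O(\eps)>0$.

\step{Condition (c): variables outside $P$} We show that each has load strictly below its cost.
\begin{itemize}
\item A helper or a padding variable has load $O(\eps)$ and cost $1$.
\item The reserve $d_w$ has load $\Gamma+O(\eps)$ and cost $2p^2$.
\item A divider variable of stage $t$ with knot $\kappa''$ has load $\kappa''\alpha-\beta+O(\eps^{t+1})$. By \eqref{eq:ab}, its cost minus its load is $\eps^t\big((\kappa''-\kappa)(\kappa''-\kappa')+O(\eps)\big)$. This is positive because $\kappa$ and $\kappa'$ are consecutive knots.
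\item A leader $\ell_a$ with $a\ne w$ has load $\sum_j\psi_j-2p^2+O(\eps)$. This is less than the load of $\ell_w$ by at least $p^2-O(\eps)$, while the two costs differ by less than $1$.
\end{itemize}
Hence Lemma~\ref{lem:lp} applies.

\step{Recovering the winner} The only leader in $P$ is $\ell_w$, and $w$ is the only group with more than one test in $Q$. Moreover, $1/\V=c^T\xi=2Kp^2+w/K+\Gamma+O(\eps)$, so the integer nearest to $K/\V$ is congruent to $w$ modulo $K$.
\end{proof}

\subsection{Finding the winner}
\begin{lemma}\label{lem:hard}
Let a deterministic algorithm make at most $T\le NK^2/40$ queries on every matrix. If $(\omega,w)$ is uniform among the valid pairs, then the algorithm fails to output $w$ on $A^{\omega,w}$ with probability at least $3/5$.
\end{lemma}
\begin{proof}
We may assume that no query is repeated. First draw $\omega$ and $w\in[K]$ uniformly and independently, without requiring validity, and run the algorithm on $A^{\omega,0}$. This run is independent of $w$. We say that it \emph{hits} the test $(a,u)$ if it queries the cell of $h_{\rho(a,u)}$ in that column, whether or not the test is empty. Let $\mathcal F$ be the event that
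\begin{enumerate}[label=(\roman*)]
\item the output is not $w$;
\item at most $K$ tests of group $w$ are hit; and
\item the test $(w,o_w)$ is not hit.
\end{enumerate}
The matrices $A^{\omega,0}$ and $A^{\omega,w}$ differ only in the cell that hits $(w,o_w)$. So on $\mathcal F$ the algorithm also fails on $A^{\omega,w}$. It remains to prove that $\Pr(\mathcal F\mid\text{valid})\ge3/5$.

\step{Step 1: The probability of $\mathcal F$} Condition (i) fails with probability at most $1/K\le1/10$.

For (ii), condition on $g$, $o$ and the history of queries and hits. The location of a test that has not been hit is then uniform among the unqueried helper cells of its column. If fewer than $N/2$ of these cells have been queried, a new query in the column is a hit with probability at most $2/N$. At most $2T/N$ columns receive $N/2$ queries or more, and each is hit at most once. The expected number of hits is therefore at most $4T/N$. Since $w$ is independent of the run, group $w$ receives at most $4T/(NK)$ hits in expectation. By Markov's inequality, (ii) fails with probability at most $4T/(NK^2)\le1/10$.

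For (iii), fix $w$ and all of $\omega$ except $o_w$. This fixes the matrix $A^{\omega,w}$. Let $U$ consist of the first $K$ positions $u$ for which the run on $A^{\omega,w}$ hits $(w,u)$, or of all such positions if there are fewer. The runs on $A^{\omega,0}$ and $A^{\omega,w}$ make the same queries up to and including a hit of $(w,o_w)$. If (ii) holds and (iii) fails, it follows that $o_w\in U$. This has probability at most $K/p\le1/10$.

Altogether, $\Pr(\mathcal F)\ge7/10$.

\step{Step 2: Conditions (V1) and (V2)} Let $\mathcal G$ be the event that both hold. Condition (V1) fails with probability at most $p^2/(2N)\le1/20$. Since $p$ divides $N$, the locations are uniform modulo $p$. So (V2) fails with probability at most $\binom p{2K}(2K/p)^p\le(2/5)^p\le1/20$. Hence $\Pr(\mathcal F\cap\mathcal G)\ge3/5$.

\step{Step 3: Condition (V3)} Condition on $w$, $\rho$, $o$, the shares of the groups $a\ne w$, and the queries and answers of the run on $A^{\omega,0}$. These determine whether $\mathcal F\cap\mathcal G$ holds. Suppose that it does. The answers fix the shares of at most $K$ tests of group $w$. The other shares of this group do not affect any queried cell, so they are still independent and uniform modulo $p$.

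By (V2), we can choose $K$ of these other tests whose locations are distinct modulo $p$. Their vectors $(\rho(w,u)^{a-1})_{a\in[K]}$ form a Vandermonde matrix that is invertible modulo $p$. The right-hand side of (V3) is thus uniform on $\mathbb Z_p^K$, and (V3) holds with conditional probability exactly $p^{-K}$. We obtain
\[
\Pr(\mathcal F\text{ and valid})=p^{-K}\Pr(\mathcal F\cap\mathcal G).
\]
The same argument without conditioning on the run gives $\Pr(\text{valid})=p^{-K}\Pr(\mathcal G)$. Therefore $\Pr(\mathcal F\mid\text{valid})=\Pr(\mathcal F\mid\mathcal G)\ge3/5$.
\end{proof}

\subsection{Main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the algorithm makes at most $T'$ queries in expectation on each game covered by the theorem. By Lemma~\ref{lem:equil}, it identifies $w$ with probability at least $2/3$ on $A^{\omega,w}$ for every valid pair. Abort it if it attempts more than $10T'$ queries. By Markov's inequality, its error probability is now at most $1/3+1/10<3/5$.

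Fixing the random bits gives a deterministic algorithm that makes at most $10T'$ queries and errs with probability below $3/5$ on a uniform valid pair. By Lemma~\ref{lem:hard}, $T'\ge NK^2/400$. Since $N\ge n/2$ and $K\ge p/20\ge\mu/40$, we conclude that $T'=\Omega(n\min\{n,k^2\})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
Suppose the algorithm makes at most $T$ queries on every game covered by the theorem. Clearly $T\ge1$. Let $\tau=\sqrt T$, and assume for contradiction that $\tau\le n^{1-2/k}/(50k)$. In particular, $k<n$.

\step{The adversary} We run the algorithm for at most $T$ queries. We answer $-1$ if the row of the queried cell has received at least as many earlier queries as its column, and $+1$ otherwise. After the first $\lceil\tau\rceil$ queries in a column, an answer $-1$ in that column can occur only in a row with at least $\tau$ queries. There are at most $T/\tau=\tau$ such rows. So every column contains at most $3\tau$ answers $-1$. Symmetrically, every row contains at most $3\tau$ answers $+1$.

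\step{Choosing the supports} Let $P$ and $Q$ be independent uniform sets of $k$ rows and $k$ columns. Call $(P,Q)$ \emph{good} if no cell of $P\times Q$ was queried, every column has fewer than $k/2$ answers $-1$ in the rows $P$, and every row has fewer than $k/2$ answers $+1$ in the columns $Q$. By a union bound, the pair is not good with probability at most
\[
\frac{k^2T}{n^2}+2n\cdot2^k\Big(\frac{3\tau}n\Big)^{k/2}\le\frac1{2500}+2\Big(\frac{12}{50k}\Big)^{k/2}<\frac12.
\]
Each individual set $P$ has probability at most $1/2$, so there are two good pairs with different sets $P$.

\step{Completing the matrix} Take a good pair and $v\in\{0,1/(2k)\}$. Fill $P\times Q$ with $kI+(v-1)J$, where $J$ is the all-ones matrix. Fill the other unqueried cells of the rows $P$ with $+1$, those of the columns $Q$ with $-1$, and the rest with $0$.

The uniform strategy on $P$ earns $v$ against the columns in $Q$ and at least $1/k>v$ against the others. The uniform strategy on $Q$ concedes $v$ to the rows in $P$ and at most $-1/k<v$ to the others. So the value is $v$. Any optimal $x$ is supported on $P$ and satisfies $kx_i+v-1=v$ for $i\in P$, so it is uniform on $P$. The same holds for the column player, and the equilibrium is unique.

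Use $v=0$ for the first good pair and $v=1/(2k)$ for the second. Both games are covered by the theorem and agree with all the answers, so the algorithm has stopped and gives the same output on both. They have different values and different equilibria, a contradiction.
\end{proof}

\end{document}
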